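# The Complexity of First Order Methods under a Strong Lyapunov Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Luo derive accelerated gradient methods from a strong Lyapunov condition for their Hessian-driven Nesterov accelerated gradient flow. Their passage from the flow to an algorithm also uses convexity. We determine what the condition yields by itself. Suppose an $L$-smooth function satisfies it with damping parameter $\beta$, and the minimizer lies within distance $R$. The best deterministic method then needs $\Theta(\sqrt{K\log K}+L\beta\log K)$ evaluations to reach accuracy $\varepsilon$, where $K=LR^2/\varepsilon$. We also obtain matching bounds for the strongly convex form of the condition. For $\beta=0$ the condition is star-convexity, and the minimax error after $N$ evaluations is $\Theta(LR^2\log N/N^2)$. This lies strictly between the known upper bound $LR^2\log^2N/N^2$ and the known lower bound $LR^2/N^2$.

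## 1. Introduction

Let $V$ be a real Hilbert space. We study the problem
$$\min_{x\in V}f(x),$$
where $\nabla f$ is $L$-Lipschitz and $f$ attains its minimum $f^*$ at a point $x^*$. Convexity is not assumed.

For constants $\beta\ge0$ and $0\le\mu\le L$, the Hessian-driven Nesterov accelerated gradient (HNAG) flow of Chen and Luo (2021) is
$$x'=v-x-\beta\nabla f(x),\qquad \gamma v'=\mu(x-v)-\nabla f(x),\qquad \gamma'=\mu-\gamma. \tag{1}$$
Denote its vector field by $\mathcal G$, and put
$$\mathcal L(x,v,\gamma)=f(x)-f^*+\frac\gamma2\|v-x^*\|^2 .$$
For $\mu$-strongly convex $f$, they verify the *strong Lyapunov condition*
$$-\nabla\mathcal L\cdot\mathcal G\ge\mathcal L\qquad\text{for all }x,v\in V,\ \gamma>0. \tag{2}$$
This condition alone gives exponential decay along (1). Their discrete analysis, however, returns to convexity in order to compare consecutive iterates. It is therefore natural to ask: *how fast can an algorithm be if (2) and smoothness are all that is known?*

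Let $\mathcal H^\beta_{\mu,L}$ be the class of $L$-smooth functions satisfying (2). An oracle call returns $f$ and $\nabla f$ at one point. Let $\mathcal N$ be the least number of calls with which a deterministic method on $V=\ell^2$ finds a point with $f-f^*\le\varepsilon$, for every $f\in\mathcal H^\beta_{\mu,L}$ with $\|x_0-x^*\|\le R$. The method knows $x_0,L,\mu,\beta,R,\varepsilon$, and its output counts as its last query.

**Theorem 1.1.** *Let $K=LR^2/\varepsilon$ and $\kappa=\min\{L/\mu,K\}$. If $\kappa$ exceeds an absolute constant, then, up to absolute constant factors,*
$$\mathcal N\asymp\sqrt{\kappa\log\kappa}\,\log\frac{2K}{\kappa}+L\beta\log K. \tag{3}$$

For convex functions the optimal count is $\sqrt\kappa\log(2K/\kappa)$ (Nemirovski and Yudin, 1983). So no deterministic discretization recovers the convex rate from (2) alone. The loss is exactly a factor $\sqrt{\log\kappa}$ until the term $L\beta\log K$ takes over.

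The proof has three ingredients.

- A bisection that also moves its segment sideways. For any smooth function it supplies the estimate that convex functions obtain from cocoercivity.
- A discretization of (1) that calls this bisection rarely, and then takes a longer time step in $v$.
- A resisting oracle that returns gradients freely, but commits the minimizer to one of certain gradient directions only after about $\log\kappa$ queries in one place.

The closest work is that of Hinder, Sidford and Sohoni (2020). For $\beta=0$, condition (2) says that $f$ is star-convex (Nesterov and Polyak, 2006), or strongly star-convex when $\mu>0$. Hinder et al. accelerate on these classes with a binary search in each iteration, in place of the exact line search of Nesterov et al. (2021). They leave a logarithmic gap, which to our knowledge has remained open. Theorem 1.1 closes it by improving both sides.

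| $\beta=0$ | known lower bound | known upper bound | Theorem 1.1 |
|---|---|---|---|
| $\mu=0$ | $\sqrt K$ | $\sqrt K\log K$ | $\sqrt{K\log K}$ |
| $\mu>0,\ K\ge\kappa^2$ | $\sqrt\kappa\log K$ | $\sqrt\kappa\log\kappa\log K$ | $\sqrt{\kappa\log\kappa}\log K$ |

Wang and Wibisono (2023), using the continuized method of Even et al. (2021), reach $O(\sqrt K)$ on star-convex functions with constant probability. Our lower bound therefore separates deterministic from randomized methods. The term $L\beta\log K$ comes from a construction in the style of Yue, Fang and Lin (2023). Hermant (2026) studies acceleration under a different condition related to the Polyak–Łojasiewicz inequality.

Section 2 describes the function class. Section 3 gives the method and the upper bound, Section 4 proves the lower bound, and Section 5 concludes.

## 2. Functions Satisfying the Strong Lyapunov Condition

### 2.1 A characterization

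**Lemma 2.1.** *Condition (2) holds if and only if, for all $x\in V$,*
$$f(x)-f^*+\frac\mu2\|x-x^*\|^2\le\langle\nabla f(x),x-x^*\rangle+\beta\|\nabla f(x)\|^2. \tag{4}$$

*Proof.* Differentiating $\mathcal L$ gives
$$-\nabla\mathcal L\cdot\mathcal G=\langle\nabla f(x),x-x^*\rangle+\beta\|\nabla f(x)\|^2-\mu\langle x-v,v-x^*\rangle+\frac{\gamma-\mu}2\|v-x^*\|^2 .$$
Insert $2\langle x-v,v-x^*\rangle=\|x-x^*\|^2-\|x-v\|^2-\|v-x^*\|^2$. Then $-\nabla\mathcal L\cdot\mathcal G-\mathcal L$ equals the right side of (4), minus its left side, plus $\frac\mu2\|x-v\|^2$. This is smallest at $v=x$. ∎

The last term in (4) resembles the weak Minty condition of Diakonikolas, Daskalakis and Jordan (2021), and it admits functions that are far from star-convex. For example, suppose $\|\nabla f\|^2\ge2m(f-f^*)$ and the minimizer is unique. Then $\|x-x^*\|\le\|\nabla f(x)\|/m$ (Karimi, Nutini and Schmidt, 2016), so (4) holds with $\mu=0$ and $\beta=3/(2m)$.

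The class grows when $\beta$ increases or $\mu$ decreases. Rescaling the values and the argument of $f$ leaves $L/\mu$ and $L\beta$ unchanged.

### 2.2 Bounds on smooth functions

Every $L$-smooth function that is bounded below satisfies
$$|f(y)-f(x)-\langle\nabla f(x),y-x\rangle|\le\frac L2\|y-x\|^2, \tag{5}$$
$$\frac1{2L}\|\nabla f(x)\|^2\le f(x)-f\Big(x-\frac1L\nabla f(x)\Big)\le f(x)-\inf f. \tag{6}$$
Below, $c$ and $C$ are positive absolute constants that may change from line to line. A function has *bounded Hessian* if its gradient is $C$-Lipschitz. Second derivatives are understood almost everywhere.

## 3. Discretization of the HNAG Flow without Convexity

### 3.1 Bisection with transverse steps

Fix $v\in V$. For $0<\tau<1$, define the secant and tangent predictions of $f(v)$ from a point $y$:
$$E_\tau(y)=\frac{f(y+\tau(v-y))-(1-\tau)f(y)}{\tau},\qquad E_0(y)=f(y)+\langle\nabla f(y),v-y\rangle .$$
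If $f$ is convex, cocoercivity shows that $y=x+\tau(v-x)$ satisfies
$$E_0(y)\ge E_\tau(x)+\frac{1-\tau}{2L\tau}\|\nabla f(y)-\nabla f(x)\|^2 .$$
We want a point with a similar property when $f$ is only smooth.

If $(1-\tau')^2=1-\tau$, direct substitution gives
$$E_\tau(y)=\frac{(1-\tau')E_{\tau'}(y)+E_{\tau'}(y+\tau'(v-y))}{2-\tau'}. \tag{7}$$
Thus one of the two parts of a segment predicts at least as much as the whole. Ordinary bisection uses only this fact, and gives no control of the gradient at the final point. We add one ascent step on $E_\tau$ at each level.

> **Algorithm 1:** $\mathrm{Search}(x,v,\tau,n)$.
>
> Set $y_0=x$ and $\tau_0=\tau$. For $j=0,\dots,n$:
> 1. Put $y_j'=y_j+\tau_j(v-y_j)$ and $\tilde y_j=y_j+\frac1{2L}\big(\nabla f(y_j')-\nabla f(y_j)\big)$.
> 2. If $j=n$, return $\tilde y_n$.
> 3. Put $\tau_{j+1}=1-\sqrt{1-\tau_j}$. Let $y_{j+1}$ be whichever of $\tilde y_j$ and $\tilde y_j+\tau_{j+1}(v-\tilde y_j)$ has the larger value of $E_{\tau_{j+1}}$.

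Given the data at $y_0$ and $y_0'$, this takes $3n+1$ calls, including one at the returned point.

**Lemma 3.1.** *Let $f$ be any $L$-smooth function and let $0<\tau\le1/4$. The output $y$ of Algorithm 1 satisfies*
$$E_0(y)-\frac{\|\nabla f(y)\|^2}{216L\tau}\ \ge\ E_\tau(x)-\frac{\|\nabla f(x)\|^2}{108L\tau}-\Big(\frac23\Big)^nL\|v-x\|^2. \tag{8}$$

*Proof.* Put
$$\delta_j=\|\nabla f(y_j')-\nabla f(y_j)\|,\qquad \sigma=\sum_{j=0}^n\delta_j,\qquad Z=\sum_{j=0}^n\frac{\delta_j^2}{8L\tau_j}.$$
Since $\tau_{j+1}=\tau_j/(1+\sqrt{1-\tau_j})\le\frac23\tau_j$, the Cauchy–Schwarz inequality gives
$$\sigma^2\le24L\tau Z. \tag{9}$$

Moving $y_j$ by $e=\tilde y_j-y_j$ moves the other endpoint by $(1-\tau_j)e$. Applying (5) at both endpoints,
$$E_{\tau_j}(\tilde y_j)-E_{\tau_j}(y_j)\ge\frac{1-\tau_j}{\tau_j}\Big(\langle\nabla f(y_j')-\nabla f(y_j),e\rangle-L\|e\|^2\Big)\ge\frac{\delta_j^2}{8L\tau_j}.$$
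By (7), step 3 does not decrease the prediction. Hence $E_{\tau_n}(y)\ge E_\tau(x)+Z$.

We also have $\|v-y\|\le\|v-x\|+\sigma/(2L)$. So (5) and (9) give
$$E_{\tau_n}(y)-E_0(y)\le\frac{L\tau_n}2\|v-y\|^2\le L\tau_n\|v-x\|^2+6\tau^2Z.$$
It follows that
$$E_0(y)\ge E_\tau(x)+\frac Z2-\Big(\frac23\Big)^nL\|v-x\|^2. \tag{10}$$

Let $m_j=\min\{\|\nabla f(y_j)\|,\|\nabla f(y_j')\|\}$. After the move by $e$, both endpoints have gradient norm at most $m_j+\frac32\delta_j$. The next segment keeps one of these endpoints, so $m_{j+1}\le m_j+\frac32\delta_j$. Therefore $\|\nabla f(y)\|\le\|\nabla f(x)\|+\frac32\sigma$, and (9) yields
$$\|\nabla f(y)\|^2\le2\|\nabla f(x)\|^2+108L\tau Z.$$
Using this to bound $Z$ from below in (10) proves (8). ∎

### 3.2 A scheme with two time steps

The method carries an upper bound $\Delta$ on $\mathcal L$. It first tries the two directions in the $x$-equation of (1) separately. If neither gives enough decrease, it searches and then advances $(v,\gamma)$ by the semi-implicit formulas of Chen and Luo.

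> **Algorithm 2:** one iteration from $(x,v,\gamma,\Delta)$.
>
> 1. Put $n=\big\lceil\log_{3/2}\big(2+4L\|v-x\|^2/\Delta\big)\big\rceil$ and
> $$\tau=\frac1{216\,\big(n+L\beta+\sqrt{nL/\gamma}\big)},\qquad \alpha=n\tau .$$
> 2. Let $x^+$ be whichever of $x+\tau(v-x)$ and $x-\frac1L\nabla f(x)$ has the smaller value of $f$.
> 3. If $f(x)-f(x^+)\ge\tau\Delta/8$, keep $v$ and $\gamma$, and put $\Delta^+=(1-\tau/8)\Delta$.
> 4. Otherwise compute $y=\mathrm{Search}(x,v,\tau,n)$ and put
> $$v^+=\frac{\gamma v+\alpha\mu y-\alpha\nabla f(y)}{\gamma+\alpha\mu},\qquad \gamma^+=\frac{\gamma+\alpha\mu}{1+\alpha},\qquad \Delta^+=\frac{1+\alpha/2}{1+\alpha}\,\Delta .$$

**Lemma 3.2.** *Let $f\in\mathcal H^\beta_{\mu,L}$ and $\mathcal L(x,v,\gamma)\le\Delta$. Then $\mathcal L(x^+,v^+,\gamma^+)\le\Delta^+$. If the iteration uses $m$ calls, then $\Delta^+\le e^{-m\tau/36}\Delta$. Moreover, $\gamma/\Delta^3$ does not decrease.*

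*Proof.* In step 3 we have $m\le3$, and all three claims are immediate.

In step 4 put $D=f(x)-f(x^+)<\tau\Delta/8$ and $g=\nabla f(y)$. The choice of $x^+$ and (6) give $E_\tau(x)\ge f(x)-D/\tau$ and $\|\nabla f(x)\|^2\le2LD$. The parameters satisfy $\beta+\alpha/(2\gamma)\le1/(216L\tau)$. So Lemma 3.1 gives
$$E_0(y)-\Big(\beta+\frac\alpha{2\gamma}\Big)\|g\|^2\ge f(x)-\frac{2D}\tau-\frac\Delta4\ge f(x)-\frac\Delta2. \tag{11}$$

The point $v^+$ is a convex combination of $v-\alpha g/\gamma$ and $y$. Using this, and then (4) at $y$,
$$\begin{aligned}(1+\alpha)\frac{\gamma^+}2\|v^+-x^*\|^2&\le\frac\gamma2\Big\|v-\frac\alpha\gamma g-x^*\Big\|^2+\frac{\alpha\mu}2\|y-x^*\|^2\\&\le\frac\gamma2\|v-x^*\|^2-\alpha\Big(E_0(y)-f^*-\Big(\beta+\frac\alpha{2\gamma}\Big)\|g\|^2\Big).\end{aligned}$$
Together with (11) and $f(x^+)\le f(x)$, this yields
$$(1+\alpha)\mathcal L(x^+,v^+,\gamma^+)\le\mathcal L(x,v,\gamma)+\frac{\alpha\Delta}2,$$
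which is the first claim. The second follows from $\Delta^+\le(1-n\tau/4)\Delta$ and $m\le3n+4\le7n$. The third follows from $\gamma^+\ge\gamma/(1+\alpha)$ and $(1+\alpha/2)^3\le(1+\alpha)^2$, valid for $\alpha\le1$. ∎

**Theorem 3.1.** *For $\kappa\ge2$, the complexity $\mathcal N$ is at most $C$ times the right side of (3).*

*Proof.* We run stages indexed by $\bar\Delta=LR^2,LR^2/2,\dots$, as long as $\bar\Delta\ge LR^2/\kappa$. A stage starts from a point with $f(x)-f^*\le\bar\Delta/2$, which holds initially by (5). It sets $v=x_0$, $\gamma=\bar\Delta/R^2$ and $\Delta=\bar\Delta$, so that $\mathcal L\le\Delta$. It then iterates until $\Delta\le\bar\Delta/4$.

After these stages, $f(x)-f^*\le\frac12\max\{\varepsilon,\mu R^2\}$. If $\varepsilon<\mu R^2$, we make a final run from $v=x_0$, $\gamma=\mu$ and $\Delta=\mu R^2$, until $\Delta\le\varepsilon$. In this run $\gamma$ stays equal to $\mu$.

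We next bound $n$. At the start of any iteration of a stage, Lemma 3.2 gives
$$\gamma\ge\frac{\bar\Delta}{64R^2},\qquad \|v-x^*\|^2\le\frac{2\Delta}\gamma\le32R^2.$$
By (4), a gradient step increases $\|x-x^*\|^2$ by at most $(1+2L\beta)\|\nabla f(x)\|^2/L^2$. By (6), these squared gradient norms sum to at most $L^2R^2$. All other steps move $x$ toward $v$. Hence $\|x-x^*\|^2\le(33+2L\beta)R^2$ throughout the stages.

In the final run, $\|v-x^*\|^2\le2\Delta/\mu$, while (4) and (6) give
$$\|x-x^*\|^2\le4\Big(\frac1{\mu^2}+\frac\beta\mu\Big)\|\nabla f(x)\|^2\le8L\Delta\Big(\frac1{\mu^2}+\frac\beta\mu\Big).$$
In all cases, therefore, $n\le\bar n:=C\log(\kappa+L\beta)$.

By Lemma 3.2, a stage costs at most $C\big(\bar n+L\beta+\sqrt{\bar nLR^2/\bar\Delta}\big)$ calls. Summing over the stages and adding the final run, the total is at most
$$C(\bar n+L\beta)\log\kappa+C\big(\bar n+L\beta+\sqrt{\bar n\kappa}\big)\log\frac{2K}\kappa .$$
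If $L\beta\le\kappa^2$, then $\bar n\le C\log\kappa$. Otherwise $\bar n+\sqrt{\bar n\kappa}\le CL\beta$. The result follows in both cases. ∎

## 4. Lower Bounds

### 4.1 Resisting oracles and auxiliary functions

Take $x_0=0$. Following Nemirovski and Yudin (1983), we embed a function $\phi$ of finitely many variables as
$$f(X)=\phi(U^*X)+\frac\lambda2\|X-UU^*X\|^2, \tag{12}$$
where $U$ has orthonormal columns. A coordinate is *opened* by choosing its column orthogonal to all earlier columns and to all queries so far, including the current one. Unopened coordinates thus vanish at every query. We can answer a query as soon as $\phi$ and $\nabla\phi$ are determined there and $\nabla\phi$ involves only open coordinates.

Let $a(t)$ equal $0$ for $t\le0$, $2t^2$ on $[0,\frac12]$, $1-2(1-t)^2$ on $[\frac12,1]$, and $1$ for $t\ge1$. Let $b(t)=a((t+2)/4)$. Then $0\le a'\le2$, $0\le b'\le\frac12$, and
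$$a(t)\le2t^2,\qquad 1-a(t)\le2(1-t)^2,\qquad (1-t)a'(t)\le2(1-a(t)), \tag{13}$$
$$b'\ge\tfrac14\ \text{ on }[-1,1],\qquad 1-b=2(b')^2\ \text{ on }[0,\infty). \tag{14}$$
We also use the truncated square $\omega(s)=32\,a(|s|/8)$, which equals $s^2$ for $|s|\le4$.

The first lemma shows that a nearly constant function can display slope one at $n$ adaptively chosen points. It is related to the one-dimensional lower bounds of Chewi, Bubeck and Salim (2023). For our purpose, the negative slopes must stay small independently of $n$.

**Lemma 4.1.** *Let $A\ge1$ and $\ell>0$. Suppose at most $n$ real numbers arrive one at a time. One can assign a value to each on arrival so that, whenever the process stops, some function $\psi$ takes these values, has derivative $1$ at these numbers, and satisfies*
$$|\psi|\le\ell,\qquad -1/A\le\psi'\le1,\qquad |\psi''|\le4A\,2^n/\ell .$$

*Proof.* Write $\psi(t)=t-\varphi(t)$, and put $r_j=2^{-j}\ell/(A+1)$. Start with the nodes $\ell\mathbb Z$, on which $\varphi(t)=t$. Each arrival becomes a node. After $j$ arrivals, we require the increment of $\varphi$ across every gap of length $d$ to lie in
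$$\big[0,\ (1+1/A)(d-r_j)_+\big].$$
This holds for $j=0$. It can be maintained when a gap is split, because
$$(d_1+d_2-r_j)_+\le(d_1-r_{j+1})_++(d_2-r_{j+1})_+.$$

On a gap of length $d$, the function $\min\{1,\operatorname{dist}(t,\text{nodes})/r_n\}$ has integral at least $(d-r_n)_+$. Let $\varphi'$ be the multiple of it that gives the assigned increment. The multiplier lies in $[0,1+1/A]$, and $\varphi'$ vanishes at the nodes. Finally, $|\psi|\le\ell$ because $\varphi$ is monotone and fixes $\ell\mathbb Z$. ∎

The second lemma gives a partition of unity in which later points do not disturb earlier ones. Ordered partitions with a logarithmic loss are familiar from Lipschitz extension (Lee and Naor, 2005).

**Lemma 4.2.** *Given points $p^1,\dots,p^N$ with $N\ge4$, and a radius $\rho>0$, put $k=\lceil\log_2N\rceil$ and*
$$\theta_t(p)=\big(1-a(\|p-p^t\|^2/\rho^2)\big)^k,\qquad \chi_t=\theta_t\prod_{j<t}(1-\theta_j).$$
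*Then $\chi_t\ge0$, $\sum_t\chi_t\le1$, and $\chi_t$ vanishes outside the open $\rho$-ball about $p^t$. At $p^t$ we have $\sum_j\chi_j=1$, and both $\chi_j$ and $\nabla\chi_j$ vanish for $j>t$. Moreover,*
$$\sum_t\|\nabla\chi_t\|\le Ck/\rho,\qquad \sum_t\|\nabla^2\chi_t\|\le Ck^2/\rho^2 .$$

*Proof.* The statements at $p^t$ hold because $1-\theta_t$ vanishes there together with its gradient. Distinguishing whether the base of the power exceeds $\frac12$, we get
$$\|\nabla^i\theta_t\|\le C(k/\rho)^i(\theta_t+1/N),\qquad i=1,2.$$
Let $P_t$ and $P_t'$ be the sums of first and second derivative norms for the partition built from $p^t,\dots,p^N$ only. The product rule gives
$$P_t\le2\|\nabla\theta_t\|+(1-\theta_t)P_{t+1},\qquad P_t'\le2\|\nabla^2\theta_t\|+2\|\nabla\theta_t\|P_{t+1}+(1-\theta_t)P_{t+1}'.$$
A recursion $u_t\le\Lambda(\theta_t+1/N)+(1-\theta_t)u_{t+1}$ with $u_{N+1}=0$ implies $u_t\le\Lambda(1+(N+1-t)/N)\le2\Lambda$. Apply this first to $P_t$ and then to $P_t'$. ∎

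### 4.2 One block

Let $N$ be a large integer. The notation $o(\cdot)$ refers to $N\to\infty$ and is uniform in everything else. Set
$$A=10^4,\quad n=\Big\lfloor\frac{\log_2N}8\Big\rfloor,\quad h=\sqrt n,\quad \delta=\frac{AN}h,\quad M^2=\frac{2A^2N^3}n,\quad \ell=N^{-3/4},\quad r=N^{-9/20}.$$
Write $x=(p,u)$ with $p=(y,z)\in\mathbb R^N\times\mathbb R^N$ and $u\in\mathbb R$, and put $s=1-u/M$. With $p_-=\max\{-p,0\}$ taken coordinatewise, define
$$\Pi(x)=(\|x\|-2M)_+^2,\qquad J(x)=\|p_-\|^2+\Pi(x).$$
Call $x^1,\dots,x^N$ *admissible* if $u^t=0$ and $y^t_i=z^t_i=0$ for $i\ge t$. Given a point $x^*$, we measure the slack in star-convexity by the linear expression
$$\Sigma[\phi](x)=\langle\nabla\phi(x),x-x^*\rangle-\phi(x).$$

**Lemma 4.3.** *To each admissible sequence one can assign a point $x^*=(p^*,M)$, with $p^*\ge0$ and $\|p^*\|\le M$, and a function $B$, with the following properties.*

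1. *$B(x^t)$ and $\nabla B(x^t)$ depend only on $x^1,\dots,x^t$. The gradient involves only the coordinates $y_i,z_i$ with $i\le t$.*
2. *$B$ has bounded Hessian, $0\le B\le CN$, and $B(x^*)=0$.*
3. *$\Sigma[J]\ge\Pi$ and $\Sigma[J+B]\ge\frac14\Pi+N\min\{s^2,1\}$ everywhere.*

*Proof.* We first build a function $F(p)$ whose slack is at least $-O(N)$ everywhere, apart from a term absorbed by $\Pi$, and is large near the queries. The hidden coordinate $u$ then repairs the slack away from the queries.

**Step 1: two chains.** With $z_0=1$ and $y_0=h$, define
$$Q(z)=\sum_{i=1}^N\big(1-a(z_{i-1})b(z_i)\big),$$
$$W(y)=n\sum_{i=1}^Na\Big(\frac{y_{i-1}}h\Big)\,b\Big(\frac{y_i}h\Big)\Big(1-a\Big(\frac{y_i}\delta\Big)\Big),\qquad H(y)=N\Big(1-\frac{W(y)}{2N}\Big)_+^2 .$$
These are chains of the type used by Carmon et al. (2020). Since $a(0)=a'(0)=0$, their gradients at $x^t$ involve only indices $i\le t$.

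The Hessians of $Q$ and $W$ are tridiagonal with bounded entries. As $W\ge0$, inequality (6) gives $\|\nabla W\|^2\le CW$. Thus $\sqrt W$ is $C$-Lipschitz and $H$ has bounded Hessian. Both $Q$ and $H$ take values in $[0,N]$.

All partial derivatives of $\tilde Q(z)=Q(z)+\|z_-\|^2$ are nonpositive. By (14), $\partial_i\tilde Q(z)\le-\frac14$ at the first index $i$ with $z_i<1$. Fix an absolute constant $\rho\in(0,1]$ such that $\nabla\tilde Q$ varies by at most $\frac18$ over distances up to $5\rho$.

**Step 2: sawtooth corrections.** Put $y^*=(\delta,\dots,\delta)$. Let $d_t$ be the projection of $y^t-y^*$ onto the first $t$ coordinates. Define
$$\xi_t=AN\frac{d_t}{\|d_t\|^2}\ \text{ if }W(y^t)\ge\frac N2,\qquad \xi_t=0\ \text{ otherwise}.$$
Only the terms $i\le t$ contribute to $W(y^t)$, so (13) gives $W(y^t)\le2n\|d_t\|^2/\delta^2$. Hence $\|\xi_t\|\le2n/\sqrt N$. If $\xi_t\ne0$, then
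$$\langle\xi_t,y-y^*\rangle=AN+o(1)\qquad\text{for }\|p-p^t\|\le2\rho. \tag{15}$$

Take $\chi_t$ from Lemma 4.2 with radius $\rho$, and put
$$S(p)=\sum_{j=1}^N\chi_j(p)\,\psi_j(\langle\xi_j,y\rangle),\qquad F=Q+H+S+1 .$$
Here $\psi_j=0$ if $\xi_j=0$. Otherwise we feed Lemma 4.1 the numbers $\langle\xi_j,y^t\rangle$ for those $t\ge j$ with $\|p^t-p^j\|<\rho$. We fix $\psi_j$ after the $n$th such number, or at the end if there are fewer.

By Lemmas 4.1 and 4.2, $F$ has property 1. We have $0\le F\le2N+2$. Its Hessian is bounded, because
$$\|\nabla^2S\|\le C\Big(k^2\ell+\frac{kn}{\sqrt N}+\frac{2^nn^2}{N\ell}\Big)=o(1).$$

**Step 3: the minimizer.** Call a query $p^t$ *crowded* if more than $n$ of the $N$ queries lie within distance $2\rho$ of it. Select a maximal family of crowded queries with mutual distances greater than $4\rho$. It has at most $N/n$ members.

For each member, mark the first index $i$ with $z^t_i<1$, which exists since $z^t_N=0$. Put $z_i^*=AN$ for marked indices and $z_i^*=0$ otherwise. Then $p^*=(y^*,z^*)$ has norm at most $M$. The function $F$ does not depend on $z^*$, so this choice changes no earlier answer.

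Since $\|x^*\|\le\sqrt2M$ and $p^*\ge0$, direct differentiation gives
$$\Sigma[J]\ge\Pi+2\langle p_-,p^*\rangle\ge\Pi. \tag{16}$$
Also $\|x-x^*\|\le4M+\sqrt\Pi$ and $M\le CN^{3/2}$. Therefore
$$|\langle\zeta,x-x^*\rangle|\le o(N)+\tfrac14\Pi\qquad\text{whenever }\|\zeta\|\le N^{-0.51}. \tag{17}$$

**Step 4: the slack of $F$.** We bound the three radial derivatives, isolating a nonnegative gain in each.

For $Q$ we have $z_i\partial_iQ\ge-3$. Hence
$$\langle\nabla Q,z-z^*\rangle\ge-3N+\Gamma_Q,\qquad \Gamma_Q=-\langle\nabla Q,z^*\rangle\ge0 .$$

In $\langle\nabla W,y^*-y\rangle$, the terms obtained by differentiating the third factor sum to at least $-2W$, by (13). The other terms are nonnegative, because the differentiated coordinate is at most $2h<\delta$ whenever the term is nonzero. Let $\Gamma_H$ be their sum times $(1-W/2N)_+$. Then
$$\langle\nabla H,y-y^*\rangle\ge-2W(1-W/2N)_++\Gamma_H\ge-N+\Gamma_H .$$

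For $S$, the vector $\sum_j\psi_j\nabla\chi_j$ has norm at most $Ck\ell$. By (15) and (17),
$$\langle\nabla S,p-p^*\rangle\ge-N-o(N)-\tfrac14\Pi+\Gamma_S,\qquad \Gamma_S=\sum_j\chi_j\Big(\psi_j'+\frac1A\Big)\langle\xi_j,y-y^*\rangle\ge0 .$$

Adding these bounds and subtracting $F$,
$$\Sigma[F]\ge-8N-\tfrac14\Pi+\Gamma_Q+\Gamma_H+\Gamma_S. \tag{18}$$
We claim that
$$\Gamma_Q+\Gamma_H+\Gamma_S+2\langle p_-,p^*\rangle\ge\frac{AN}{32}\qquad\text{if }\|p-p^t\|\le r\text{ for some }t. \tag{19}$$

*Case (i): $W(y^t)\le3N/4$.* Then $W(y)\le N$. Let $i$ be the first index with $y_i<h$, which exists since $|y_N|\le r$. If $y_i<-h$, then $2\langle p_-,p^*\rangle\ge2h\delta=2AN$. Otherwise the term containing $b'(y_i/h)$ gives
$$\Gamma_H\ge\frac12\cdot\frac nh\cdot\frac14\cdot\frac12\cdot\frac\delta2=\frac{AN}{32}.$$

*Case (ii): $p^t$ is crowded.* Then $p$ lies within $5\rho$ of a selected query, so $\partial_i\tilde Q(z)\le-\frac18$ for some marked $i$. Hence
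$$\Gamma_Q+2\langle z_-,z^*\rangle=-\langle\nabla\tilde Q(z),z^*\rangle\ge AN/8.$$

*Case (iii): neither holds.* Consider any $j$ with $\chi_j(p^t)>0$. Then $j\le t$ and $\|p^j-p^t\|<\rho$. It follows that $W(y^j)\ge N/2$, and that the $\rho$-ball about $p^j$ contains at most $n$ queries. Thus $\xi_j\ne0$ and $\psi_j'(\langle\xi_j,y^t\rangle)=1$.

On moving from $p^t$ to $p$, this derivative changes by at most $C2^n\|\xi_j\|r/\ell=o(1)$. The total weight of these indices remains at least $1-Ckr$. By (15), $\Gamma_S\ge AN/2$. This proves (19).

**Step 5: the hidden coordinate.** Let $\chi$ be the sum of the partition in Lemma 4.2, now with radius $r$. Put $\eta=N/M\le C\sqrt{n/N}$, and define
$$G=200\,\eta\,\chi(p)\,u\Big(1-\frac{|u|}\eta\Big)_+^2,\qquad B=a(2s)F(p)+100N\omega(s)+G .$$
At a query we have $s=1$ and $\chi=1$. So $B=F+100N$, $\nabla_pB=\nabla F$, and $\partial_uB=-200\eta+200\eta=0$. This gives property 1.

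We have $|G|\le200\eta^2$, and $G$ vanishes unless $s=1+o(1)$. Its Hessian is bounded because $\eta k/r=o(1)$. By (6), $\|\nabla F\|\le C\sqrt N$, so $a(2s)F$ also has bounded Hessian. Property 2 follows.

For property 3, note that $(u-M)\partial_u=s\partial_s$. Hence $\Sigma[a(2s)F]\ge a(2s)\Sigma[F]$. Also, $\Sigma[\omega(s)]$ equals $s^2$ for $|s|\le4$ and is at least $-32$ elsewhere.

First let $x$ lie outside the support of $G$. If $|s|\le4$, then (16), (18) and $a(2s)\le8s^2$ give
$$\Sigma[J+B]\ge\tfrac34\Pi+36Ns^2.$$
If $|s|>4$, then $\Pi\ge M^2$, and $\Sigma[J+B]\ge\frac34\Pi-CN\ge\frac14\Pi+N$.

On the support of $G$ we have $a(2s)=1$, and (19) applies. There $\partial_uG\le200\eta$ and $\|\nabla_pG\|\le C\eta^2k/r\le N^{-0.51}$. So (17) gives $\Sigma[G]\ge-200Ns-o(N)-\frac14\Pi$. Consequently,
$$\Sigma[J+B]\ge\frac{AN}{32}-8N+100N(s^2-2s)-o(N)+\frac12\Pi\ge\frac12\Pi+N.$$
This proves property 3. ∎

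### 4.3 Nested blocks

We now join blocks of decreasing size. Each becomes visible only after the hidden coordinate of its predecessor has been opened.

**Theorem 4.1.** *There is an absolute constant $q\in(0,\frac12]$ with the following property. Let $N$ be large, $m\ge1$, and $\mu_N=2q^2N/M^2\asymp\log N/N^2$. For every deterministic method there is $f\in\mathcal H^0_{\mu_N,C}$, with $\|x^*\|\le M$, such that each of the first $mN$ queries satisfies*
$$f-f^*\ge\tfrac12\mu_Nq^{2m}M^2 .$$

*Proof.* For one block, put
$$D(x)=N\omega(\|x-x^*\|/M),\qquad d(x)=N\|x-x^*\|^2/M^2.$$
If $\|x-x^*\|\le4M$, then $\Sigma[D]=d\le16N$. Otherwise $\Sigma[D]\ge-32N$ and $\frac14\Pi\ge\|x-x^*\|^2/256\ge d+32N$. In both cases,
$$d-\tfrac14\Pi\le\min\{\Sigma[D],16N\}. \tag{20}$$

Use $m$ blocks, and write the full variable as $x=(qx_1,q^2x_2,\dots,q^mx_m)$. A subscript $e$ refers to block $e$, evaluated at $x_e$. Put $g_0=1$ and $g_e=a(2-4s_e)$, and define
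$$\phi=\sum_{e=1}^mq^{2e}\phi_e,\qquad \phi_e=J_e+g_{e-1}B_e+q^2g_eD_e .$$
This function is nonnegative and vanishes at $x^*=(qx_1^*,\dots,q^mx_m^*)$, whose norm is at most $M$. Its Hessian is block tridiagonal and bounded. Indeed, $B_e$ and $D_e$ are $O(N)$ with gradients $O(\sqrt N)$, while $g_e$ varies on the scale $M$.

We embed $\phi$ by (12) with $\lambda=\mu_N$. At query $(e-1)N+t$, we open the coordinates $y_t,z_t$ of block $e$. After answering query $eN$, we fix $B_e$ and $x_e^*$ and open $u_e$. The $N$ queries of this round are admissible for block $e$.

During the round, $s_j=1$ for all $j\ge e$, so $g_j$ vanishes near each query. The later blocks are at the origin, where $J$ and $\nabla J$ vanish. Property 1 of Lemma 4.3 therefore determines every answer, using only open coordinates.

It remains to check (4). Let $\iota_e$ be the indicator of $s_e>\frac14$, with $\iota_0=0$. Then $1-g_e\le\iota_e$ and $|\langle\nabla g_e,x-x^*\rangle|\le4\iota_e$. Write $J_e+g_{e-1}B_e$ as a convex combination of $J_e$ and $J_e+B_e$. Property 3 and (20) then give
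$$\Sigma[\phi_e]\ge q^2d_e+g_{e-1}N\min\{s_e^2,1\}-CN\iota_{e-1}-Cq^2N\iota_e .$$

Suppose some $\iota_e$ is nonzero, and let $e_0$ be the first such index. After weighting by $q^{2e}$, the negative terms total at most $CNq^{2e_0+2}$. Since $g_{e_0-1}=1$, the second term at $e_0$ contributes at least $Nq^{2e_0}/16$. This is larger when $q$ is a small enough absolute constant. In every case, therefore,
$$\Sigma[\phi]\ge q^2\sum_eq^{2e}d_e=\frac{\mu_N}2\|x-x^*\|^2 .$$
The embedding preserves this inequality, so $f\in\mathcal H^0_{\mu_N,C}$.

Along each ray from the minimizer, the inequality says that $f$ divided by the distance has derivative at least $\mu_N/2$. Thus $f$ is at least $\mu_N/2$ times the squared distance. The coordinate $u_m$ vanishes at all of the first $mN$ queries, so each is at distance at least $q^mM$ from the minimizer. ∎

### 4.4 The damping term

The next construction uses the geometric scaling of Yue, Fang and Lin (2023). We give the proof because (4) has to be checked for all $\mu\le L$.

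**Lemma 4.4.** *If $L\beta$ and $K$ exceed absolute constants, then $\mathcal N\ge cL\beta\log K$.*

*Proof.* Take integers $N\ge1$ and $T\ge2$, and put $\vartheta=1-1/T$. With $z_i=x_i/\vartheta^i$ and $z_0=1$, define
$$\phi(x)=\sum_{i=1}^{N+T}\vartheta^{2i}\Big(1-a(z_{i-1})b(z_i)+\operatorname{dist}(z_i,[0,2])^2\Big),\qquad x_i^*=2\vartheta^i .$$
The Hessian is bounded, $\phi(x^*)=0$, and $\|x^*\|^2\le4T$. Each bracket is at least $c(z_i-2)^2$, so $\|x-x^*\|^2\le C\phi(x)$. Furthermore,
$$(x_i-x_i^*)\,\partial_i\phi\ge0,\qquad |\partial_i\phi|\ge\vartheta^i\big(a(z_{i-1})b'(z_i)+2\operatorname{dist}(z_i,[0,2])\big).$$

The distance terms of $\phi$ thus sum to at most $\frac14\|\nabla\phi\|^2$. Let $j$ be the first index with $z_j<1$, or $j=\infty$ if there is none. By (14), the remaining terms with $i<j$ sum to at most $2\|\nabla\phi\|^2$. Those with $i\ge j$, if any, sum to at most $T\vartheta^{2j}\le16T\|\nabla\phi\|^2$. Hence $\phi\le18T\|\nabla\phi\|^2$.

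Embed $\phi$ by (12) with $\lambda=1$, opening one coordinate per query. The resulting function is $C_0$-smooth and satisfies (4) with damping $C_1T$ for every $\mu\le C_0$, where $C_0$ and $C_1$ are absolute. At each of the first $N$ queries, the last $T$ brackets equal $1$. Therefore
$$f\ge T\vartheta^{2(N+T)}\ge\frac T{16}e^{-4N/T}.$$
Choose $T=\lfloor L\beta/(C_0C_1)\rfloor$ and rescale. The error is then at least $cLR^2e^{-4N/T}$, which proves the claim. ∎

*Proof of Theorem 1.1.* The upper bound is Theorem 3.1.

For the lower bound, apply Theorem 4.1 with $N=\lfloor c_1\sqrt{\kappa\log\kappa}\rfloor$, and rescale to smoothness $L$ and radius $R$. If $c_1$ is small enough and $\kappa$ is large, the rescaled modulus satisfies $\mu'\ge4q^{-2}L/\kappa\ge\mu$. The function therefore belongs to $\mathcal H^\beta_{\mu,L}$.

The first $mN$ queries have error at least $2q^{2(m-1)}\varepsilon K/\kappa$. This exceeds $\varepsilon$ for $m=1+\lfloor\log(K/\kappa)/\log q^{-2}\rfloor$, which gives the first term of (3). Lemma 4.4 gives the second term when $L\beta$ is large. When $L\beta$ is bounded, the second term is dominated by the first. ∎

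## 5. Concluding Remarks

The strong Lyapunov condition is enough for acceleration, but for deterministic methods it does not fully replace convexity. Theorem 1.1 measures the difference, with one formula for $\mu=0$ and $\mu>0$. When $\mu=0$, enlarging the class from star-convex functions to any $\beta\lesssim L^{-1}\sqrt{K/\log K}$ costs only a constant factor.

We have not optimized the constants, and the lower bound uses a dimension that grows with the number of queries. Algorithm 2 needs $L$, $\mu$, $\beta$ and a radius bound, and we do not know whether the same complexity can be reached adaptively. The optimal joint dependence on the accuracy and the quasar-convexity parameter of Hinder et al. is also not settled here.
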